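\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}

\title{The size of a test set and the number of maximal lattice free bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal lattice free bodies of an integral matrix can be assembled from
a test set. We ask how many bodies a test set with $N$ elements can produce.
For bodies with $d+1$ facets the answer has order
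$N^{\lfloor (d-1)/2\rfloor}$, in every dimension where such bodies exist.
This order is attained in the Frobenius problem.

We then consider a typical Frobenius problem with $d+1$ large numbers. Its
minimal test set has $(1+o(1))\binom{2d-1}{d}$ elements as $d\to\infty$, and
the $k$-th Betti number of its semigroup ring is
$(1+o(1))\binom{(k+1)d-1}{d-1}$ for each fixed $k$. The number of maximal
lattice free bodies is $d^{\Theta(d)}$.
\end{abstract}

\section{Introduction}

Our question is easiest to explain for the Frobenius problem. Let
$p=(p_0,\dots,p_d)$ be coprime positive integers generating the semigroup
$S$. An integer $f\notin S$ is \emph{pseudo-Frobenius} if $f+p_i\in S$ for
all $i$. For $p=(20,24,25,31)$ these integers are
$$
61,\ 66,\ 67,\ 77,\ 78,\ 83.
$$
The largest one is the Frobenius number, and their number is the
\emph{type} of $S$. They have a geometric meaning, which goes back to Scarf
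and Shallcross \cite{SS}. If the columns of $A$ form a basis of
$\{z\in\ZZ^{d+1}\mid p\cdot z=0\}$ and $b$ is integral, then
$p\cdot b-\sum p_i$ is pseudo-Frobenius exactly when
$$
K_b=\{x\mid Ax\le b\}
$$
is a maximal lattice free body.

Jensen, Lauritzen and Roune \cite{JLR} find these bodies in two steps. They
compute a test set for an integer program attached to $A$, and then they
build each body from $d$ test vectors. Let $\tau$ be the size of a smallest
test set and $\mu$ the number of bodies up to integral translation. In the
example $\tau=7$ and $\mu=6$. The cost of the method depends on these two
numbers. How large can $\mu$ be for a given $\tau$, and how large are they
for a typical input?

Both numbers are unbounded already for $d=3$ (see \cite{Bre,FGH}), and
Chomicz \cite{Cho} has recently compared the type with the number of minimal
relations in that case. In general the argument of \cite{JLR} gives
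$\mu\le\tau^d$. The upper bound theorem for monomial ideals, due to Bayer,
Peeva and Sturmfels \cite{BPS}, lowers the exponent to $\lfloor d/2\rfloor$.
For \emph{generic} $(d+1)\times d$ matrices, Bj\"orner's analysis \cite{Bjo}
of the complex of maximal lattice free simplices \cite{BHS} lowers it to
$\lfloor (d-1)/2\rfloor$. We know of no earlier family of Frobenius problems
with fixed $d$ in which $\mu/\tau$ is unbounded.

We prove that Bj\"orner's exponent is valid without genericity and for
bodies that are not simplices, and that it cannot be improved. For bodies
with $d+1$ facets in $\RR^n$, where $2\le n\le d<2^n$, we get
$$
\max\{\mu\mid\tau\le N\}=\Theta\bigl(N^{\lfloor (d-1)/2\rfloor}\bigr)
\qquad(N\to\infty).
$$
The largest exponent in dimension $n$ is therefore $2^{n-1}-1$. For $n=d$
the order is attained by generic Frobenius problems.

The typical case looks quite different. In Roune's computations \cite{Rou}
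the size of the test set hardly depends on the number of digits in $p$, but
it grows quickly with $d$. We show that if first the size of the numbers and
then $d$ tend to infinity, almost all $p$ satisfy
$$
\tau=(1+o(1))\binom{2d-1}{d}
\qquad\hbox{and}\qquad
d^{(1-o(1))d}\le\mu\le d^{(2+o(1))d}.
$$
Thus $\mu=\tau^{\Theta(\log\log\tau)}$, and in high dimension the second
step of the algorithm typically cannot be done in time polynomial in the
size of the test set. The formula for $\tau$ is the first case of a formula
for each fixed Betti number. We have not determined the constant in
$\log\mu=\Theta(d\log d)$.

The passage from $p$ to a random lattice is due to Marklof \cite{Mar}, who
used it for the Frobenius number. That a random lattice of high dimension
resembles a Poisson process goes back to Rogers \cite{Rog56}; see Klartag
\cite{Kla} for a recent form. These Poisson approximations concern one set
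of volume $O(d)$. We need to test exponentially many simplices spanned by
the lattice itself, so we work directly with Rogers' moment method.

\section{Preliminaries}

Maxima of vectors are taken coordinatewise, $v^+=\max(0,v)$, and $u<v$ means
strict inequality in every coordinate. We write $\one=(1,\dots,1)$ and
$\NN=\{0,1,2,\dots\}$.

\subsection{Lattice free bodies}

Throughout, $d\ge2$ and $A$ is an integral $(d+1)\times n$ matrix with rows
$a_0,\dots,a_d$, such that $Ax\le0$ only for $x=0$. In particular $n\le d$.
The polytope $K_b$ is \emph{lattice free} if no $z\in\ZZ^n$ has $Az<b$. A
point $z\in\ZZ^n$ \emph{blocks} row $i$ if
$$
a_iz=b_i\qquad\hbox{and}\qquad a_jz<b_j\quad(j\ne i).
$$
Then $K_b$ is a maximal lattice free body with $d+1$ facets if and only if
it is lattice free and every row is blocked \cite[\S3]{Lov}. We let $\mu(A)$
be the number of such bodies up to integral translation. Bodies with fewer
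facets are counted by submatrices of $A$. If $\mu(A)>0$ then $d<2^n$, by the
theorem of Doignon, Bell and Scarf \cite[\S16.5]{Sch}.

\subsection{The upper bound theorem}

The cyclic $e$-polytope with $N>e$ vertices has
$$
\phi_e(N)=\binom{N-\lceil e/2\rceil}{\lfloor e/2\rfloor}
+\binom{N-\lfloor e/2\rfloor-1}{\lceil e/2\rceil-1}
=O\bigl(N^{\lfloor e/2\rfloor}\bigr)
$$
facets. A simplicial $(e-1)$-sphere with at most $N$ vertices has at most
$\phi_e(N)$ facets \cite{Sta}.

Let $G\subset\RR_{\ge0}^e$ be a finite antichain in which no two vectors
have the same positive entry in the same coordinate. Its \emph{Scarf
complex} consists of those $F\subset G$ for which no other subset of $G$ has
maximum $\max F$. We use two facts from \cite[Corollary 4.5 and its proof,
Theorem 6.3]{BPS}.

\begin{Theorem}[Scarf; Bayer, Peeva and Sturmfels]\label{thm:BPS}
If $|G|\le N$ and $N>e$, the Scarf complex has at most $\phi_e(N)$ faces
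with $e$ elements. If $G$ contains a positive multiple of every unit vector,
the Scarf complex triangulates an $(e-1)$-simplex, and the vertices $g$ with
$g_j=0$ lie in the $j$-th facet of this simplex.
\end{Theorem}

\section{Test sets and staircases}

Call $z\in\ZZ^n$ \emph{improving} if the first non-zero entry of $Az$ is
negative, and write $z\prec z'$ if $z-z'$ is improving. This is the total
order given by the cost vector $a_0+\epsilon a_1+\dots+\epsilon^da_d$ of
\cite{JLR}, with $\epsilon$ infinitesimal. Let $\bar A$ be $A$ without the
row $a_0$, and consider the integer programs
\begin{equation}\label{eq:ip}
\min{}_\prec\{z\in\ZZ^n\mid \bar Az\le b\},\qquad b\in\ZZ^d.
\end{equation}
A feasible program has a unique optimum, since only finitely many feasible
points have $a_0z$ below a given bound.

\begin{Definition}
A \emph{test set} is a finite set $T$ of improving vectors such that,
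whenever $z$ is feasible but not optimal in \eqref{eq:ip}, some $z+v$ with
$v\in T$ is feasible. The least size of a test set is denoted $\tau(A)$.
\end{Definition}

The \emph{staircase} of $A$ is the down-set
$$
D=\{u\in\NN^d\mid\hbox{no improving $z$ has }\bar Az\le u\}.
$$
A feasible $z$ is optimal exactly when its slack $b-\bar Az$ lies in $D$.
This has two consequences. First, every class modulo $\bar A\ZZ^n$ that
meets $\NN^d$ contains exactly one element of $D$. Second, a finite set $T$
of improving vectors is a test set if and only if
$$
\NN^d\setminus D=\bigcup_{v\in T}\bigl((\bar Av)^++\NN^d\bigr).
$$
So $\tau(A)$ is the number of minimal elements of $\NN^d\setminus D$. In the
Frobenius problem it is the size of the reduced reverse lexicographic
Gr\"obner basis of the lattice ideal \cite[\S5]{JLR}.

\subsection{Corners}

A \emph{corner} of a subset of $\NN^d$ is a maximal element. The next lemma
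restates Lemma 4.5 and Theorem 4.6 of \cite{JLR}.

\begin{Lemma}\label{lem:corner}
The staircase $D$ has at least $\mu(A)$ corners.
\end{Lemma}
\begin{proof}
Let $K_b$ be lattice free with all rows blocked, and put
$c=(b_1-1,\dots,b_d-1)$. The minimum of $a_0z$ over the integral points with
$\bar Az\le c$ is $b_0$. Translate $K_b$ so that $0$ is the optimum of
\eqref{eq:ip} with right hand side $c$. Then $b_0=0$ and $c\in D$. A point
$z$ blocking row $i\ge1$ is improving and has $\bar Az\le c+e_i$. Hence $c$
is a corner, and it determines the translated body.
\end{proof}

For generic matrices with $n=d$, Bj\"orner \cite{Bjo} showed that the face
numbers are governed by a boundary sphere. The following injection lets us
pass to the boundary for every matrix. Put $D_j=\{u\in D\mid u_j=0\}$.

\begin{Proposition}\label{prop:inject}
The number of corners of $D$ is at most the sum of the numbers of corners of
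$D_1,\dots,D_d$.
\end{Proposition}
\begin{proof}
Let $c$ be a corner of $D$. For each $i$ there is an improving $z_i$ with
$$
w_i=c+e_i-\bar Az_i\in D.
$$
Since $c\in D$, the vector $c-\bar Az_i=w_i-e_i$ has a negative entry, and
this can only be the $i$-th. Hence $w_i\in D_i$, and $z_1,\dots,z_d$ are
distinct. Choose $j$ with $z_j$ largest in the order $\prec$. For $i\ne j$
the vector $z_i-z_j$ is improving, and
$$
w_j+e_i-\bar A(z_i-z_j)=w_i+e_j\ge0.
$$
Thus $w_j+e_i\notin D$, and $w_j$ is a corner of $D_j$. The pair $(j,w_j)$
determines $c$ as the only element of $D$ congruent to $w_j-e_j$.
\end{proof}

\section{The number of maximal lattice free bodies}

\subsection{An upper bound}

\begin{Theorem}\label{thm:upper}
We have $\mu(A)\le\phi_{d-1}(\tau(A)+d)$. If $n=d$, then
$\mu(A)\le\phi_{d-1}(\tau(A))$.
\end{Theorem}
\begin{proof}
If $n=d$, then $D$ is finite. In general each $D_j$ has finitely many
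corners, by Dickson's lemma. We then replace $D$ by its intersection with a
cube $[0,R]^d$ that contains them all. They remain corners, and the
complement gains at most $d$ minimal elements. By Lemma \ref{lem:corner} and
Proposition \ref{prop:inject}, it suffices to prove the following. If $D$ is
a finite down-set whose complement has $N$ minimal elements, then
$D_1,\dots,D_d$ have at most $\phi_{d-1}(N)$ corners in total.

Following \cite{BPS}, we increase the positive entries of these $N$ vectors
by distinct amounts less than $1/3$. The result is an antichain $G$ to which
the second part of Theorem \ref{thm:BPS} applies.

Let $w$ be a corner of $D_j$. Consider only the $g\in G$ with $g_j=0$, and
ignore coordinate $j$. No such $g$ is strictly below $w+\frac23\one$. Raise
the coordinates of this vector one at a time, as far as this property
allows, and call the result $b$. Since $w+e_i\notin D$, coordinate $i$ stops
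before $w_i+\frac43$. So $b$ determines $w$.

For each $i\ne j$ some $g^{(i)}$ has $i$-th entry $b_i$ and is strictly below
$b$ in the other coordinates. Any $g\le b$ agrees with $b$ in some coordinate
$i$, and hence equals $g^{(i)}$. The $d-1$ vectors $g^{(i)}$ therefore form a
face of the Scarf complex, with maximum $b$, lying in the $j$-th facet of
the simplex. In this way distinct pairs $(j,w)$ give distinct facets of the
boundary of the Scarf complex. This boundary is a $(d-2)$-sphere with at
most $N$ vertices.
\end{proof}

For $n=d=2$ the theorem says $\mu(A)\le2$, in agreement with \cite{SS}.

\subsection{Matrices with many bodies}

We let the lattice be dense along a few parallel lines, and wedge each line
between two facets. The wedges can slide independently, while a single
parameter accounts for all the test vectors. Delaunay triangulations of
points on flats become large for a similar reason \cite{AAD}.

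\begin{Theorem}\label{thm:lower}
Let $2\le n\le d<2^n$. There is a constant $C$ such that for every integer
$M\ge1$ some $(d+1)\times n$ matrix $A_M$ satisfies
$$
\tau(A_M)\le CM\qquad\hbox{and}\qquad
\mu(A_M)\ge M^{\lfloor (d-1)/2\rfloor}.
$$
\end{Theorem}
\begin{proof}
We use induction on $n$. Put
$$
r=\lfloor (d+1)/2\rfloor,\quad m=d+1-r,\quad q=\min(n-1,m-1),\quad s=n-1-q.
$$
Then $q\ge1$, $q<m\le2^q$ and $0\le s<r$. There is a maximal lattice free
polytope
$$
P=\{y\in\RR^q\mid c_i(y-y_i)\le0,\ i=1,\dots,m\}
$$
with integral rows $c_i$, where $y_i\in\ZZ^q$ blocks row $i$. For $q=1$ take
$[0,1]$, and otherwise use the induction hypothesis. We fix $P$
independently of $M$. Note that $c_j(y_i-y_j)\le-1$ for $j\ne i$.

Write the points of $\RR^n$ as $(y,w,h)\in\RR^q\times\RR^s\times\RR$, and
put $w_i=0$ for $i>s$. For $t\in\{0,\dots,M-1\}^r$ with $t_r=0$, let $P_t$
be given by the $r$ pairs of inequalities
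\begin{align*}
Mc_i(y-y_i)+(h+Mw_i-t_i)&\le1,\\
Mc_i(y-y_i)-(h+Mw_i-t_i)&\le0\qquad(i=1,\dots,r),
\end{align*}
together with $Mc_m(y-y_m)\le0$ if $m=r+1$. These are $d+1$ inequalities,
and their matrix $A_M$ does not depend on $t$. Suppose $A_M(y,w,h)\le0$.
Adding the rows in each pair gives $c_iy\le0$ for all $i$, so $y=0$. Then
$h+Mw_i=0$ for $i\le r$. Taking $i=r$ gives $h=0$, and so $w=0$. Thus $A_M$
satisfies our standing assumption.

At an integral point in the interior of $P_t$, the two left hand sides of a
pair are at most $0$ and $-1$. Adding them shows that $y$ is interior to
$P$, which is impossible. So $P_t$ is lattice free. The two rows of pair $i$
are blocked by $(y_i,0,t_i+1)$ and $(y_i,0,t_i)$. Indeed, at these points a
pair $j\ne i$ has $Mc_j(y-y_j)\le-M$ and $-M<h-t_j\le M$, and the unpaired
inequality is strict as well. The unpaired row, if present, is blocked by
$(y_m,0,0)$.

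Suppose $P_{t'}=P_t+(y,w,h)$ with $(y,w,h)$ integral. Comparing right hand
sides and adding pairs gives $y=0$, and then $t_i'-t_i=h+Mw_i$. The case
$i=r$ gives $h=0$, so $t'\equiv t\pmod M$ and $t'=t$. We have found
$M^{r-1}$ inequivalent bodies, and $r-1=\lfloor(d-1)/2\rfloor$.

For the test set we use a sign-compatible decomposition, as in
\cite[\S17.3]{Sch}. The substitution $x=(y,w,h/M)$ turns $A_M$ into $MA_1$
and $\ZZ^n$ into
$$
\Lambda_M=\ZZ^{n-1}\times\tfrac1M\ZZ.
$$
The rows of $A_1$ cut $\RR^n$ into finitely many pointed rational cones. Fix
generators $g_l\in\ZZ^n$ for each of them. If $x=\sum\lambda_lg_l\in\Lambda_M$
with $\lambda_l\ge0$, then $x$ is a sum of copies of the $g_l$ and of the
remainder $\sum(\lambda_l-\lfloor\lambda_l\rfloor)g_l\in\Lambda_M$. All
summands lie in the cone of $x$, and in a ball that does not depend on $M$.
If $x$ is improving, then so is some summand $v$, and
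$(A_1v)^+\le(A_1x)^+$. The improving points of $\Lambda_M$ in this ball
therefore form a test set, and there are $O(M)$ of them.
\end{proof}

\section{The Frobenius problem and random lattices}

For a coprime vector $p$ with matrix $A$ as in the introduction, we write
$\tau(p)$ and $\mu(p)$ for $\tau(A)$ and $\mu(A)$. It is convenient to fix
the simplex and vary the lattice. Let $|b|=b_0+\dots+b_d$ and
$$
H=\{x\in\RR^{d+1}\mid |x|=0\},\qquad \Delta_b=\{x\in H\mid x\le b\}.
$$
We normalize volume in $H$ so that $\vol\Delta_b=|b|^d$ for $|b|\ge0$. Let
$L_p\subset H$ be the lattice $\diag(p)A\ZZ^d$, scaled to covolume one. This
change of coordinates takes the $K_b$ to the simplices $\Delta_b$ and
preserves the signs of the entries of $Az$.

\subsection{Faces and neighbors}

We recall the complex studied in \cite{BHS,PS}. Let $L\subset H$ be a lattice
of rank $d$. A finite set $F\subset L$ is a \emph{face} if no $x\in L$ has
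$x<\max F$. A vector $v\ne0$ is a \emph{neighbor} if $\{0,v\}$ is a face.
The lattice is \emph{generic} if no neighbor has a zero coordinate. Let
$\beta_k(L)$ be the number of faces with $k+1$ elements, up to translation
by $L$.

In a generic lattice no two points of a face agree in a coordinate. If $F$
is a face, then so is $L\cap\Delta_{\max F}$, and each of its points attains
the maximum in some coordinate. Hence
\begin{equation}\label{eq:closed}
L\cap\Delta_{\max F}=F.
\end{equation}
It follows that the faces with $d+1$ elements are the sets of blocking
points of the maximal lattice free simplices $\Delta_b$.

\begin{Lemma}\label{lem:betti}
If $L_p$ is generic, then $\tau(p)=\beta_1(L_p)$ and $\mu(p)=\beta_d(L_p)$.
\end{Lemma}
\begin{proof}
Only the first claim remains. Let $v\in L_p$ be improving. If $v$ is not a
neighbor, some lattice vector $w<v^+$ exists. It is improving, with
$w^+\le v^+$ and $w^+\ne v^+$. If $v$ is a neighbor and $w$ is improving
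with $w^+\le v^+$, then $w=v$ by \eqref{eq:closed}. So the minimal elements
of $\NN^d\setminus D$ correspond to the improving neighbors. There is one of
these in each pair $\pm v$ of neighbors.
\end{proof}

For generic $L_p$, Peeva and Sturmfels \cite{PS} proved that $\beta_k(L_p)$
is the $k$-th Betti number of the semigroup ring over the polynomial ring in
$d+1$ variables. In particular $\tau(p)$ is then also the number of minimal
relations of the semigroup.

\subsection{Equidistribution}

A \emph{random lattice} is a lattice of covolume one in $H$, chosen with
respect to the invariant probability measure. Let $p$ be uniform among the
coprime vectors in $\{1,\dots,Q\}^{d+1}$. By Marklof's theorem
\cite[Theorem 7]{Mar} (see also \cite[\S2.5]{MS}), $L_p$ converges in
distribution to a random lattice as $Q\to\infty$.

\begin{Proposition}\label{prop:transfer}
Let $L$ be a random lattice. As $Q\to\infty$, the probability that $L_p$ is
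generic tends to $1$, and $(\beta_k(L_p))_{k=1}^d$ converges in distribution
to $(\beta_k(L))_{k=1}^d$.
\end{Proposition}
\begin{proof}
Almost surely no non-zero vector of $L$ has a zero coordinate. Fix such an
$L$ and let $g$ be a linear map of $H$ close to the identity. The lattice
free simplices of $gL$ have uniformly bounded diameter. Hence the faces of
$gL$ containing $0$ are determined by the signs of the coordinates of $gx$,
for $x$ in a fixed finite subset of $L$. These signs are constant for $g$
near the identity. So genericity and the numbers $\beta_k$ are locally
constant at almost every lattice, and Marklof's theorem applies.
\end{proof}

\begin{Theorem}\label{thm:frob}
For each $d\ge2$ there is a constant $C$ with the following property. For
every $M\ge1$, the vectors $p$ such that $L_p$ is generic,
$$
\tau(p)\le CM\qquad\hbox{and}\qquad\mu(p)\ge M^{\lfloor(d-1)/2\rfloor}
$$
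have positive density.
\end{Theorem}
\begin{proof}
Take $n=d$ in Theorem \ref{thm:lower}. After scaling the rows of $A_1$ by
positive numbers, we get an isomorphism $B:\RR^d\to H$. Put $L=B\Lambda_M$.
By Lemma \ref{lem:betti} and Proposition \ref{prop:transfer}, it suffices to
prove the two inequalities for $\beta_1(gL)$ and $\beta_d(gL)$, whenever $g$
is close to the identity and $gL$ is generic. The covolume plays no role.

The lattice $gL$ contains $gB\ZZ^d$. Its lattice free simplices, and hence
its neighbors, are therefore bounded independently of $M$ and $g$. This
gives $\beta_1(gL)=O(M)$.

Let $\Delta_b$ be one of the $M^{\lfloor(d-1)/2\rfloor}$ bodies constructed
for $L$, and let $\epsilon>0$ be small. For $g$ close enough to the
identity, $\Delta_{b-\epsilon\one}$ is lattice free for $gL$. Raise the
coordinates of $b-\epsilon\one$ one at a time until each is blocked. If $z$
blocks row $i$ of $\Delta_b$, then $gz$ stops coordinate $i$ before
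$b_i+\epsilon$. We obtain a maximal lattice free simplex for $gL$ whose
right hand side is within $\epsilon$ of $b$. The difference of two of the
original right hand sides has positive distance from $L$. So the new
simplices are inequivalent when $\epsilon$ is small and $g$ is close to the
identity.
\end{proof}

\section{Typical Frobenius problems}

In this section $L$ is a random lattice and $d\to\infty$. By Lemma
\ref{lem:betti} and Proposition \ref{prop:transfer}, every statement about
the $\beta_k(L)$ carries over to $p$, if we let $Q\to\infty$ first. We need
two known results.

\begin{Theorem}[Siegel, Rogers \cite{Rog55}]\label{thm:siegel}
Let $1\le\rho<d$ and let $\Omega\subset H^\rho$ be a Borel set. The expected
number of linearly independent $\rho$-tuples in $L^\rho\cap\Omega$ is
$\vol\Omega$.
\end{Theorem}

\begin{Theorem}[Ordentlich, Regev and Weiss {\cite[Theorem 1.2]{ORW}}]
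\label{thm:ORW}
Fix $\epsilon>0$, and for each $d$ let $K\subset H$ be a convex body of
volume $V\ge d^{3+\epsilon}$. With probability tending to $1$, every
translate of $K$ contains between $V/2$ and $2V$ points of $L$.
\end{Theorem}

In particular, with probability tending to $1$, every lattice free
$\Delta_b$ has volume at most $d^{3+\epsilon}$.

\subsection{The simplex spanned by $k+1$ points}

Fix $k\ge1$. For $v=(v_1,\dots,v_k)\in H^k$ put $v_0=0$ and
$$
b(v)=\max(v_0,\dots,v_k),\quad \Delta(v)=\Delta_{b(v)},\quad
s(v)=|b(v)|,\quad V(v)=s(v)^d.
$$
For $j\ge0$ and $U>0$ let
$$
S_j(U)=\{(v,y)\in H^k\times H^j\mid V(v)\le U,\ y_1,\dots,y_j\in\Delta(v)\}.
$$
Finally put $B_k=\binom{(k+1)d}{d}$ and $B_0=1$. Then
\begin{equation}\label{eq:ratio}
B_{k'}\le\Bigl(\frac{k}{k+1}\Bigr)^dB_k\qquad(0\le k'<k).
\end{equation}
Part (a) of the next lemma computes the volume of Schneider's higher
difference body of a simplex \cite{Schn}. We include the proof because part
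(b) uses it.

\begin{Lemma}\label{lem:shape}
{\rm(a)} We have $\vol S_j(U)=B_k\int_0^Uu^j\,ku^{k-1}\,du$.

{\rm(b)} Fix $j,j'\ge0$, and let $(v,y,v',y')$ be uniform in
$S_j(U)\times S_{j'}(U)$. Let $z$ be an integral linear combination of these
vectors with fixed coefficients, not identically equal to $0$, to some
$v_i$ or to some $y_i$. Then $z\in\Delta(v)$ with probability $O(e^{-cd})$,
where $c>0$ and the implied constant do not depend on $d$ or $U$.
\end{Lemma}
\begin{proof}
Let $E_0,\dots,E_k\in\RR^{d+1}$ have independent standard exponential
entries. The points $\xi_i=-E_i/|E_i|$ are independent and uniform in a
simplex of volume one. Put $\tilde v_i=\xi_i-\xi_0$. Given $\tilde v$, the
possible $\xi_0$ form a simplex of volume $(1-s(\tilde v))^d$. So $\tilde v$
has density $(1-s(\tilde v))^d$ on $\{s\le1\}$. Since $s$ is homogeneous,
$\vol\{s\le t\}=\gamma t^{kd}$ for some $\gamma$, and
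$$
1=\gamma\int_0^1(1-t)^d\,kd\,t^{kd-1}\,dt=\gamma/B_k.
$$
Thus $\vol\{V\le U\}=B_kU^k$, and (a) follows.

For (b) we may scale so that $U=d^d$. The density of $v$ depends only on
$s(v)$, like that of $\tilde v$. We can therefore write
$$
v=\lambda\tilde v,\qquad \lambda=s/s(\tilde v),
$$
where $s=s(v)$ is independent of the $E_i$ and
$\Pr(s\le td)=t^{(k+j)d}$ for $0\le t\le1$. Attach a further exponential
vector to each $y_i$, and denote by $E_x$ the vector attached to the point
$x$. The slacks $\sigma(x)=b(v)-x$ are
$$
\sigma(v_i)=\lambda\Bigl(\frac{E_i}{|E_i|}
-\min_{0\le l\le k}\frac{E_l}{|E_l|}\Bigr),\qquad
\sigma(y_i)=s\,\frac{E_{y_i}}{|E_{y_i}|}.
$$
Represent $(v',y')$ in the same way, with slacks taken relative to $b(v')$.

Outside an event of exponentially small probability, we have in both
configurations
$$
d/2\le s\le d,\qquad 1/8\le s(\tilde v)\le1,\qquad d/2\le|E_x|\le2d.
$$
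For the middle condition, note that $B_k8^{-kd}\le2^{-d}$. These bounds give
$0\le\sigma(x)\le16E_x$ for all $x$. Moreover, if in some coordinate $E_x$
is at least $K$ and all the other exponential vectors are at most $1$, then
$\sigma(x)$ is at least $K/4-16$ in that coordinate.

Write $z=\sum\alpha_xx$. Choose the coefficients of $v_0=0$ and $v'_0=0$ so
that the unprimed coefficients sum to $1$ and the primed ones to $0$. Then
$$
b(v)-z=\sum\alpha_x\sigma(x).
$$
By the assumption on $z$, some $\alpha_x$ is at most $-1$. Fix $K$ with
$K/4-16>16\sum|\alpha_x|$. If the event just described occurs for this $x$
in some coordinate, then $b(v)-z$ is negative there, and
$z\notin\Delta(v)$. These $d+1$ events are independent, and their common
probability is positive and independent of $d$.
\end{proof}

\subsection{Counting lattice configurations}

Let $Z_j(U)$ be the number of tuples in $S_j(U)$ that consist of distinct
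non-zero vectors of $L$.

\begin{Proposition}\label{prop:moments}
For fixed $k$ and $j$ there is $c>0$ such that, uniformly for $U\le d^4$,
\begin{align*}
\EE Z_j(U)&=\vol S_j(U)+O(e^{-cd}B_k),\\
\EE Z_j(U)^2&=(\vol S_j(U))^2+O(e^{-cd}B_k^2).
\end{align*}
\end{Proposition}
\begin{proof}
We treat the second moment. For the first, omit everything that carries a
prime. Put $m=2(k+j)$, and write a pair of tuples as
$w=(v,y,v',y')\in L^m$. As $\ell$ runs through the linear forms on $H$, the
vectors $(\ell(w_1),\dots,\ell(w_m))$ fill a rational subspace
$W\subset\RR^m$, say of dimension $\rho$. For each $W$ fix an $m\times\rho$
matrix $\Gamma$ whose columns are a basis of $W\cap\ZZ^m$. The tuples
belonging to $W$ are exactly the $\Gamma x$ with $x\in L^\rho$ linearly
independent.

Only those $W$ contribute for which the rows in each half of $\Gamma$ are
distinct and non-zero. Let $I$ be a set of $\rho$ rows with minor
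$\delta_I\ne0$, so that $w$ is a linear function of $w_I$. By Theorem
\ref{thm:siegel} the contribution of $W$ is
$$
J(W)=|\delta_I|^{-d}\vol\{w_I\mid w\in S_j(U)\times S_j(U)\}.
$$
The subspace $W=\RR^m$ gives the main term.

Each $w_i$ is confined to a set of volume $B_1U\le5^d$, for large $d$. Hence
$J(W)\le(5^m/h)^d$, where $h$ is the largest $|\delta_I|$. A subspace is
determined by its dimension and its minors, so at most $m(2h+1)^{2^m}$
subspaces have a given $h$. Those with $h>2\cdot5^m$ therefore contribute
$O(2^{-d})$ in total.

There remains a finite list of proper subspaces, which does not depend on
$d$. For each of them choose $I$ greedily, scanning the rows in the order
$v,v',y,y'$. Suppose that $I$ contains $k_1$ rows from $v$ and $k_2$ rows
from $v'$. These rows determine $v$ and $v'$, and every further vector in
$w_I$ is then confined to a simplex of volume at most $U$. By Lemma
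\ref{lem:shape}(a),
$$
J(W)\le|\delta_I|^{-d}B_{k_1}B_{k_2}\,d^{4m}.
$$
By \eqref{eq:ratio} this is $O(e^{-cd}B_k^2)$, unless $k_1=k_2=k$ and
$|\delta_I|=1$. In that case $w_I$ ranges over a subset of some
$S_{j_1}(U)\times S_{j_2}(U)$, a set of volume at most $B_k^2d^{4m}$. At
least one of the $y_i$ or $y_i'$ is missing from $w_I$; by symmetry, let it
be $y_i$. It is an integral combination of $w_I$, and it differs from $0$
and from the other unprimed vectors. Since it must lie in $\Delta(v)$, Lemma
\ref{lem:shape}(b) supplies the factor $e^{-cd}$.
\end{proof}

\subsection{The test set and the Betti numbers}

\begin{Theorem}\label{thm:typical}
For each fixed $k\ge1$,
$$
\beta_k(L)\Big/\binom{(k+1)d-1}{d-1}\longrightarrow1
$$
in probability as $d\to\infty$. In particular, for every $\epsilon>0$,
$$
\lim_{d\to\infty}\ \lim_{Q\to\infty}
\Pr\Bigl(\Bigl|\tau(p)\Big/\binom{2d-1}{d}-1\Bigr|<\epsilon\Bigr)=1.
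$$
\end{Theorem}
\begin{proof}
Below, $v$ runs through the $k$-tuples of distinct non-zero vectors of $L$.
The number of $v$ for which $\{v_0,\dots,v_k\}$ is a face equals
$(k+1)!\,\beta_k(L)$. Let $X(v)$ be the number of lattice points in
$\Delta(v)$ other than $v_0,\dots,v_k$, and let $Y(U)$ count the $v$ with
$X(v)=0$ and $V(v)\le U$. With $(X)_j=X(X-1)\cdots(X-j+1)$ we have
$$
Z_j(U)=\sum_{V(v)\le U}(X(v))_j.
$$

First fix $U$. By Proposition \ref{prop:moments} and Chebyshev's inequality,
$Z_j(U)/B_k$ tends in probability to $\int_0^Uu^jku^{k-1}du$. The partial
sums of $\sum_j(-1)^j(X)_j/j!$ are alternately upper and lower bounds for
the indicator of $X=0$. Hence
\begin{equation}\label{eq:bulk}
Y(U)/B_k\longrightarrow\int_0^Ue^{-u}\,ku^{k-1}\,du
\qquad\hbox{in probability.}
\end{equation}

Almost surely $L$ is generic, and then every face has $X(v)=0$ by
\eqref{eq:closed}. Conversely, a tuple with $X(v)=0$ gives a face unless one
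of $v_0,\dots,v_k$ is interior to $\Delta(v)$. This is impossible for $k=1$.
For $k\ge2$, deleting the interior point does not change the simplex. So the
number of exceptions with $V(v)\le U$ is at most $k+1$ times the count
$Z_1(U)$ formed with $k-1$ in place of $k$. Its expectation is
$O(B_{k-1})=o(B_k)$.

It remains to discard the large simplices. Let $1\le U\le d^4$ and write
$$
(X/V-1)^{2k+2}=\sum_{j=0}^{2k+2}g_j(V)\,(X)_j.
$$
The left hand side is non-negative, and equals $1$ when $X=0$. The $g_j$ are
polynomials in $1/V$, so they have bounded variation on $[1,\infty)$.
Integration by parts and the first formula in Proposition
\ref{prop:moments} give
\begin{align*}
\EE\bigl(Y(d^4)-Y(U)\bigr)
&\le\sum_j\int_U^{d^4}g_j(u)\,d\,\EE Z_j(u)\\
&=B_k\int_U^{d^4}\Bigl(\sum_jg_j(u)u^j\Bigr)ku^{k-1}\,du+O(e^{-cd}B_k).
\end{align*}
A Poisson variable $\Pi$ of mean $u$ has $\EE(\Pi)_j=u^j$. The sum in
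parentheses is therefore $\EE(\Pi/u-1)^{2k+2}$, which is $O(u^{-k-1})$ for
$u\ge1$. So the bound is $O(B_k/U)+o(B_k)$. By Theorem \ref{thm:ORW}, with
probability tending to $1$ no face has $V(v)>d^4$.

Markov's inequality now lets us send $U\to\infty$ in \eqref{eq:bulk}. We get
$(k+1)!\,\beta_k(L)/B_k\to k!$ in probability, and
$B_k/(k+1)=\binom{(k+1)d-1}{d-1}$.
\end{proof}

\subsection{The number of bodies}

\begin{Theorem}\label{thm:type}
For every $\epsilon>0$, with probability tending to $1$,
$$
d^{(1-\epsilon)d}\le\beta_d(L)\le d^{(2+\epsilon)d}.
$$
\end{Theorem}
\begin{proof}
Let $R=d^{(3+\epsilon)/d}$, and let $\Delta=\Delta_b$ with
$b=\frac{R}{d+1}\one$. We may assume that the conclusion of Theorem
\ref{thm:ORW} holds for $\Delta$ and for $(1+1/d)\Delta$, and that no
non-zero lattice vector has a zero coordinate. Then $L+\Delta=H$, and every
maximal lattice free simplex $\Delta_c$ has $|c|\le R$.

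Put $t=2^{-1/d}$. The torus $\{b\mid |b|=t\}/L$ has volume one. The $b$ for
which $\Delta_b$ meets $L$ occupy volume at most $t^d=1/2$. Every other $b$
satisfies $b\le c$ for some maximal lattice free $\Delta_c$, and one such
$c$ accounts for volume at most $(R-t)^d$. Since $R-t=O(\log d/d)$, the
lower bound follows from $\beta_d(L)(R-t)^d\ge1/2$.

Every $\Delta_c$ lies in a translate of $\Delta$. As
$\frac1dL+\frac1d\Delta=H$, it lies in $x+(1+1/d)\Delta$ for some
$x\in\frac1dL$. Modulo $L$ there are $d^d$ choices for $x$. Each of these
simplices contains at most $N=\lceil6d^{3+\epsilon}\rceil$ lattice points,
which form an antichain in $\RR^{d+1}$. Translate them into the positive
orthant. By \eqref{eq:closed}, the blocking points of $\Delta_c$ form a face
of their Scarf complex. Theorem \ref{thm:BPS} gives
$$
\beta_d(L)\le d^d\phi_{d+1}(N)
\le2d^d\binom{N}{\lfloor(d+1)/2\rfloor}=d^{(2+\epsilon/2+o(1))d}.
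\qedhere
$$
\end{proof}

We expect the lower bound to be the right one. A Poisson process of
intensity one has on average $d^{d-1}$ maximal empty simplices $\Delta_b$ per
unit volume, but our proof of Theorem \ref{thm:typical} does not reach
$k=d$.

\begin{Example}
Roune \cite[Figure 1]{Rou} reports the size of the Gr\"obner basis for a
number of random Frobenius problems. Here are all his instances with at
least $30$ digits.
$$
\begin{array}{c|l|l|r}
d+1&\hbox{digits}&\tau(p)&\binom{2d-1}{d}\\[2pt]
\hline
4&800,\ 10000&10,\ 7&10\\
5&150&34&35\\
6&70,\ 80,\ 90,\ 100&131,\ 148,\ 112,\ 140&126\\
8&30&2099&1716
\end{array}
$$
Theorem \ref{thm:typical} is only asymptotic, yet it is close already in
these dimensions. The order of the two limits matters. His remaining three
instances have $d+1=11,12,13$ and only eleven digits, and their test sets
are considerably smaller than $\binom{2d-1}{d}$.
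\end{Example}

\end{document}
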